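# No Accelerated Perceptron for Spectrahedral Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many products with a data map and its adjoint are needed to solve a conic feasibility problem with margin $\rho$. The perceptron needs $O(1/\rho^2)$ products on every cone, while Mirror Prox needs only $O(\sqrt{\log n}/\rho)$ on the nonnegative orthant and on the positive semidefinite cone. We show that intersecting these cones with a known subspace can remove all of this acceleration. We construct an explicit slice of the positive semidefinite cone, of order polynomial in $1/\rho$, on which every randomized algorithm needs $\Omega(1/\rho^2)$ rounds of products. This holds even with unlimited computation and polynomially many products per round. The same bound holds on a polyhedral cone with quasi-polynomially many facets. When the classifier ranges over a box instead of a ball, polynomially many rounds are needed even for constant accuracy. The proof builds the cones from error-correcting codes whose distance has a small sum-of-squares certificate.

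## 1. Introduction

Training a linear classifier amounts to finding a vector that has positive inner product with every signed example. In the conic form of this task, we are given a proper cone $\mathcal K$ with a compact base $\Delta(\mathcal K)$, and a linear map $A$ into $\mathbb R^m$. The *Conic Dual Feasibility Problem* (CDFP) asks for $y\in\mathbb R^m$ with

$$\langle y,Ax\rangle>0\quad\text{for all }x\in\Delta(\mathcal K).\tag{1}$$

The *Conic Alternative Problem* (CAP) asks for

$$x\in\Delta(\mathcal K)\quad\text{with}\quad Ax=0.\tag{2}$$

Exactly one of the two is solvable. A point $x\in\Delta(\mathcal K)$ with $\|Ax\|_2\le\epsilon$ is an $\epsilon$-*infeasibility certificate*.

We call $A$ *normalized* if $\|Ax\|_2\le1$ on $\Delta(\mathcal K)$. For the orthant, this says that every example has norm at most one. Difficulty is measured by the *margin*

$$\rho(A):=\max_{\|y\|_2=1}\ \min_{x\in\Delta(\mathcal K)}\langle y,Ax\rangle.\tag{3}$$

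For normalized data with $\rho(A)\ge\rho>0$, the perceptron solves (1) in $O(1/\rho^2)$ iterations on any cone. Yu, Kılınç-Karzan and Carbonell (2014) wrote (1) and (2), for an arbitrary proper cone, as one bilinear saddle point problem and applied Mirror Prox. They supplied setups for the orthant, the second order cone and the positive semidefinite cone. In each case the rate is $O(\sqrt{\log n}/\rho)$ or better, so acceleration costs almost nothing in the problem size $n$.

Most cones used in optimization are obtained from these three by adding linear equations. It is therefore natural to ask whether a nearly size-independent accelerated rate holds for

$$\mathcal K=\mathbb R^n_+\cap E\qquad\text{or}\qquad\mathcal K=\mathbb S^n_+\cap E,\tag{4}$$

where $E$ is a known subspace. These are the *polyhedral* and the *spectrahedral* cones. In the second case, (1) is the linear matrix inequality $A^*y+Y\succ0$ with an additional free variable $Y\in E^\perp$.

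The absence of a good distance-generating function would not settle the question. The cube has none, yet bilinear problems over it can be accelerated by other means (Sherman, 2017).

In this paper, we show that the answer is negative for all algorithms that access $A$ through products.

- On an explicit spectrahedral cone of order $n=(1/\rho)^{O(1)}$, deciding whether $\rho(A)\ge\rho$ or $\rho(A)\le-\rho$ takes $\Omega(1/\rho^2)$ rounds of products with $A$ and $A^*$. So does finding a classifier, and so does finding a certificate. The perceptron is therefore optimal up to a constant factor.
- The same holds on an explicit polyhedral cone with $\log n=O(\log^2(1/\rho))$.
- Both bounds allow randomization, exact real arithmetic, unlimited computation involving the cone, and polynomially many products in each round.

In particular, any rate of the form $f(n)/\rho$ for spectrahedral cones must have $f(n)=n^{\Omega(1)}$.

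These results are consistent with the guarantee for Mirror Prox. That guarantee applies to (4) when $A$ is bounded on the whole simplex or spectrahedron, including points outside $E$. We require boundedness only on $\Delta(\mathcal K)$. This is all the perceptron needs, and it does not depend on how $\mathcal K$ is represented.

## 2. Related Work

We discuss algorithms first and lower bounds second. Table 1 summarizes the number of products.

| Cone | Upper bound | Lower bound |
|---|---|---|
| $\mathbb R^n_+$ | $\tilde O(\rho^{-2/3})$ | $\tilde\Omega(\rho^{-2/3})$ |
| $\mathbb S^n_+$ | $O(\sqrt{\log n}/\rho)$ | $\Omega(1/\rho)$, from the Euclidean case |
| $\mathbb R^n_+\cap E$, $\ \log n=O(\log^2\frac1\rho)$ | $O(1/\rho^2)$ | $\boldsymbol{\Omega(1/\rho^2)}$ |
| $\mathbb S^n_+\cap E$, $\ \log n=O(\log\frac1\rho)$ | $O(1/\rho^2)$ | $\boldsymbol{\Omega(1/\rho^2)}$ |

*Table 1. Worst-case cost of finding a classifier or a certificate at accuracy of order $\rho$. Bold entries are proved here.*

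The $O(1/\rho^2)$ rate goes back to the perceptron (Rosenblatt, 1958; Novikoff, 1962), von Neumann's algorithm (Dantzig, 1992) and Gilbert (1966). Soheili and Peña (2012) accelerated it on the orthant by smoothing. Yu et al. (2014) did so by Mirror Prox (Nemirovski, 2004). Karmarkar, O'Carroll and Sidford (2026) reduced the number of products on the orthant to $\tilde O(\rho^{-2/3})$.

The closest lower bounds are those of Kornowski and Shamir (2024). For deterministic algorithms on the orthant, they prove $\tilde\Omega(\rho^{-2/3})$ with two-sided products. They prove $\Omega(1/\rho^2)$ for a weaker one-sided oracle, which cannot run the accelerated methods. Wu and Fang (2026) obtain the exponent $2/3$ for randomized algorithms that find approximate saddle points.

Euclidean constructions give bounds of order $1/\rho$ (Nemirovsky, 1992; Ouyang & Xu, 2021). See Dereziński, Epperly and Meyer (2026) for randomized algorithms on linear systems.

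Acceleration is also known to fail in two other settings. One is general smooth minimization over boxes (Guzmán & Nemirovski, 2015; Diakonikolas & Guzmán, 2020), where the hard objectives are neither quadratic nor bilinear. The other restricts access to the domain to linear minimization (Lan, 2013). Here the objective is bilinear and the domain is fully known.

Our proof borrows several ideas.

- The telescoping matrix in Section 4 has the form used by Kornowski and Shamir (2024). Bounding variation along the branches of a tree recalls the space of James (1974).
- Hiding a signal in a Gaussian matrix, and conditioning on adaptive products, follows Simchowitz, El Alaoui and Recht (2018).
- The fingerprints combine low-degree extensions (Babai et al., 1991) with expander walks (Ajtai et al., 1987; Naor & Naor, 1993).
- The cones are sparse versions of the relaxations of Sherali and Adams (1990) and Lasserre (2001). Sum-of-squares certificates of code distance were used for decoding by Jeronimo, Srivastava and Tulsiani (2023).

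To our knowledge, using such certificates to obstruct acceleration is new.

## 3. Notation and Preliminaries

We write $\mathbf 1\{\cdot\}$ for an indicator, $\mathbb E_z$ for the uniform average over $z$, and $\mathrm{TV}$ for total variation distance.

In (4), the subspace $E$ always meets the interior of the ambient cone, so $\mathcal K$ is proper in $E$. We call $n$ the *order* of $\mathcal K$. The base is the usual one, given by $\sum_ix_i=1$ or $\mathrm{Tr}(x)=1$.

**Model.** An algorithm knows $\mathcal K$ and $m$, but not the map $A:E\to\mathbb R^m$. A *query* is any pair $(x,y)\in E\times\mathbb R^m$, and its answer is $(Ax,A^*y)$.

A $(T,B)$-*algorithm* runs for at most $T$ rounds on every input and makes at most $B$ queries per round. Its queries and output are arbitrary measurable functions of its random coins and the answers from earlier rounds. It *solves* a task if it succeeds with probability at least $2/3$ on every admissible input.

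The classical upper bound reads as follows.

**Proposition 1.** *For every cone and every normalized $A$, a deterministic algorithm finds a solution of CDFP or an $\epsilon$-infeasibility certificate with $2\lceil1/\epsilon^2\rceil$ queries. If $\rho(A)>\epsilon$, it finds a solution of CDFP.*

Besides Pinsker's inequality, we use three standard facts.

- *Gaussian concentration.* If $g\sim N(0,I_m)$, then $\Pr(\|g\|_2>4\sqrt m)\le e^{-9m/2}$.
- *Euclidean sections* (Figiel, Lindenstrauss & Milman, 1977). For every $m$ there are $m'=O(m)$ and $H\in\mathbb R^{m\times m'}$ such that, for all $y$,
$$\tfrac12\|y\|_2\le\|H^Ty\|_1\le\|y\|_2.\tag{5}$$
- *Expanders.* On every vertex set whose size is a perfect square, there is an explicit regular multigraph of absolute constant degree whose transition matrix is symmetric and has all nontrivial eigenvalues in $[-\frac14,\frac14]$. A fixed power of the Margulis–Gabber–Galil graph works (Hoory, Linial & Wigderson, 2006, Section 8).

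All proofs are in the appendix.

## 4. General Lower Bound Framework

Consider a map whose output coordinates are the successive differences of a sequence $1,\gamma_1,\dots,\gamma_{T-1},0$, where each $\gamma_t$ is a linear function of $x$. The coordinates sum to one, so the margin is at least $1/\sqrt T$. We will force an algorithm to discover the functions $\gamma_t$ one at a time.

The obstacle is normalization. On a Euclidean ball the sequence can oscillate, so the map has norm about $\sqrt T$ and the normalized margin falls to $1/T$. We need a domain on which the sequence is almost nonincreasing, for every possible choice of the hidden functions.

Fix positive integers $T$ and $L$. A *message* is an element $a=(a_1,\dots,a_T)$ of $\mathcal M:=(\mathbb F_2^L)^T$.

**Definition 1.** A *monotone fingerprint system* consists of finite sets $Z$ and $\Sigma$, with $|\Sigma|$ a power of two, maps $F_{t,z}:\mathcal M\to\Sigma$ for $1\le t\le T$ and $z\in Z$, and a compact convex set $\mathcal P$. Each $\xi\in\mathcal P$ specifies probability distributions $p_\xi(\cdot\mid t,z)$ on $\Sigma$, which depend affinely on $\xi$. We require three properties.

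- **(F1)** $F_{t,z}(a)$ depends only on $a_1,\dots,a_t$, and it determines $a_t$.
- **(F2)** For every message $a$ there is $\xi_a\in\mathcal P$ with $p_{\xi_a}(F_{t,z}(a)\mid t,z)=1$ for all $t,z$.
- **(F3)** For every message $\theta$ and every $\xi\in\mathcal P$, the *agreements* $\gamma_t(\theta,\xi):=\mathbb E_z\,p_\xi(F_{t,z}(\theta)\mid t,z)$ satisfy
$$\gamma_{t+1}(\theta,\xi)\le\gamma_t(\theta,\xi)+1/T\qquad(1\le t<T).$$

Given such a system and a batch size $B$, set

$$Q=TB,\qquad J=2^{19}QT^4,\qquad m=JT|Z|\log_2|\Sigma|,\qquad\nu=\frac1{32T\sqrt m}.\tag{6}$$

Throughout this section we assume that the symbols are long enough:

$$2^L\ge2^{42}JT^8Q^2m^2.\tag{7}$$

The hard instance has four components.

- *Coordinates.* Let $d=JT|Z||\Sigma|$. For $\boldsymbol\xi=(\xi^1,\dots,\xi^J)\in\mathcal P^J$, let $\pi(\boldsymbol\xi)\in\mathbb R^d$ have entry $p_{\xi^j}(\sigma\mid t,z)/\sqrt{J|Z|}$ at position $(j,t,z,\sigma)$.
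- *Right vectors.* Draw independent uniform messages $\theta^1,\dots,\theta^J$. For $1\le t\le T$, let $u_t$ be the unit vector with entry $1/\sqrt{J|Z|}$ at the positions $(j,t,z,F_{t,z}(\theta^j))$, and zero elsewhere. Let $u_0$ have this entry at all positions $(j,1,z,\sigma)$, and zero elsewhere.
- *Left vectors.* Split the coordinates of $\mathbb R^m$ into $T$ equal blocks. Let $v_t$ have independent uniform entries $\pm\sqrt{T/m}$ on block $t$, and zero elsewhere. The vectors $v_1,\dots,v_T$ are orthonormal.
- *Noise.* Let $G\in\mathbb R^{m\times d}$ have independent standard Gaussian entries.

The messages, the left vectors and $G$ are independent. Define

$$S^-=\sum_{t=1}^Tv_t(u_{t-1}-u_t)^T,\qquad S^+=S^-+v_Tu_T^T.\tag{8}$$

The first lemma describes the geometry of these matrices. The second says that the noise hides the difference between them.

**Lemma 1.** *Let $\boldsymbol\xi^*=(\xi_{\theta^1},\dots,\xi_{\theta^J})$.*

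*(a) For every $\boldsymbol\xi\in\mathcal P^J$ and either sign, $S^\pm\pi(\boldsymbol\xi)=\sum_tc_tv_t$ with $\sum_t|c_t|\le3$.*

*(b) $\langle\sum_tv_t,S^+\pi(\boldsymbol\xi)\rangle=1$ for every $\boldsymbol\xi\in\mathcal P^J$, whereas $S^-\pi(\boldsymbol\xi^*)=0$.*

*(c) With probability at least $19/20$, we have $\|\nu G\pi(\boldsymbol\xi)\|_2\le1/(8\sqrt T)$ for all $\boldsymbol\xi\in\mathcal P^J$.*

**Lemma 2.** *For every $(T,B)$-algorithm that queries an $m\times d$ matrix, the acceptance probabilities on $S^++\nu G$ and on $S^-+\nu G$ differ by at most $1/10$.*

Appending a cube to the domain turns approximate infeasibility into a negative margin. This gives the general bound.

**Theorem 1.** *Suppose a monotone fingerprint system satisfies (7), and $\Delta(\mathcal K)$ is affinely isomorphic to $\mathcal P^J\times[-1,1]^{m'}$, with $m'$ as in (5). Then no $(T,B)$-algorithm determines the sign of $\rho(A)$ for all normalized $A$ with $|\rho(A)|\ge1/(32\sqrt T)$.*

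## 5. Linear and Semidefinite Feasibility Problems

With a good hash function, the convex hull of the fingerprints of all messages satisfies (F3). That hull need not have a small description. We therefore choose a hash function whose collision bound has a short proof, and let $\mathcal P$ enforce only the kinds of inequalities used in that proof.

### 5.1. Fingerprints

View a message as a string of $N=TL$ bits, and assume $N\ge16$. Let $a^{[i]}$ be $a$ with all bits after the $i$-th set to zero.

Put $r=\lceil\sqrt{\log_2N}\rceil$ and $k=\lceil\log_rN\rceil$. The two cases differ in the following parameters.

| | Bits per test, $s$ | Number of tests, $\ell$ |
|---|---|---|
| Polyhedral | $\lceil\log_2(2TN)\rceil$ | $1$ |
| Spectrahedral | $5$ | $\lceil\log_2(TN)\rceil$ |

Let $q$ be the least power of $4$ with $q\ge2^skr$. Identify $\mathbb F_q$ with bit strings by an $\mathbb F_2$-linear bijection.

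Fix $U\subseteq\mathbb F_q$ with $|U|=r$, and assign the $N$ bit positions to distinct points of $U^k$. Let $\Phi_a$ be the polynomial in $k$ variables, of degree less than $r$ in each, that equals the bits of $a$ at these points and vanishes on the rest of $U^k$.

For $\omega=(\omega_0,\dots,\omega_k)$ in $W:=\mathbb F_q^{k+1}$, define

$$g_\omega(a)=\text{the first $s$ bits of }\ \omega_0\,\Phi_a(\omega_1,\dots,\omega_k).$$

Place the expander of Section 3 on $W$. Let $Z$ be the set of its walks $z=(\omega^1,\dots,\omega^\ell)$, counted with multiplicity. Set

$$h_z(a)=\big(g_{\omega^1}(a),\dots,g_{\omega^\ell}(a)\big),\qquad F_{t,z}(a)=\big(a_t,\ h_z(a^{[(t-1)L]})\big).\tag{9}$$

Thus $\Sigma=\mathbb F_2^{L+s\ell}$, and (F1) holds.

### 5.2. The Two Relaxations

A *view* is one of the following $\mathbb F_2$-linear maps on $\mathcal M$:

- $a\mapsto F_{t,z}(a^{[i]})$, for $1\le t\le T$, $z\in Z$ and $0\le i\le N$;
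- $a\mapsto$ the restriction of $\Phi_{a^{[tL]}}$ to a fixed axis-parallel line in $\mathbb F_q^k$, for $1\le t\le T$.

Each bit of $a$ is a function of one view. Let $V_j$ be the linear span of the real functions on $\mathcal M$ that depend on at most $j$ views.

**Polyhedral case.** Let $\mathcal P$ consist of the linear functionals $\xi$ on $V_3$ such that $\xi[1]=1$ and

$$\xi[f]\ge0\quad\text{for every nonnegative function $f$ of three views}.\tag{10}$$

**Spectrahedral case.** Let $\mathcal P$ consist of the linear functionals $\xi$ on $\mathrm{span}\{ff':f,f'\in V_3\}$ such that $\xi[1]=1$ and

$$\xi[f^2]\ge0\quad\text{for every }f\in V_3.\tag{11}$$

Condition (11) implies (10), because the square root of a nonnegative function of three views depends on the same views.

In both cases, put $p_\xi(\sigma\mid t,z)=\xi[\mathbf 1\{F_{t,z}=\sigma\}]$. These are probability distributions by (10). Evaluation at a message belongs to $\mathcal P$, which gives (F2).

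**Lemma 3.** *There is a number $M\ge\max\{|Z|,2^{s\ell}\}$ with the following properties. In the spectrahedral case $M=N^{O(1)}$, and in the polyhedral case $M=N^{O(\log N)}$. The set $\mathcal P^J\times[-1,1]^{m'}$ is affinely isomorphic to the base of a cone of the corresponding type in (4), of order at most $J(2^LM^2)^3+2m'$.*

### 5.3. Monotonicity

Let $w_i(a)\in\{0,1\}$ be the $i$-th bit of $a$, regarded as a real number. Define the collision frequency

$$C_t(a)=\mathbb E_z\,\mathbf 1\{h_z(a^{[tL]})=0\}.$$

A message with a nonzero bit among its first $tL$ bits has small $C_t$. The main step is that this remains true under every functional in the relaxation.

**Lemma 4.** *In both cases, $\xi[w_iC_t]\le1/(TN)$ for all $\xi\in\mathcal P$, $1\le t<T$ and $1\le i\le tL$.*

The polyhedral case gets its small error from a large field, which makes $Z$ quasi-polynomial in size. The spectrahedral case starts from constant error and reduces it along an expander walk. Condition (11) is what allows the spectral analysis of that walk.

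**Lemma 5.** *Both constructions satisfy (F3).*

### 5.4. Complexity of CDFP and CAP

Combining these lemmas with Theorem 1 gives our main result.

**Theorem 2.** *Let $T,B\ge1$ be integers and let $\rho=1/(32\sqrt T)$. There are an explicit spectrahedral cone of order $(2TB)^{O(1)}$ and an explicit polyhedral cone of order $\exp(O(\log^2(2TB)))$ with the following property. On either cone, for some $m$ at most the order, and for normalized $A$:*

*(a) No $(T,B)$-algorithm distinguishes $\rho(A)\ge\rho$ from $\rho(A)\le-\rho$.*

*(b) No $(T-1,B)$-algorithm solves CDFP under the promise $\rho(A)\ge\rho$.*

*(c) No $(T-1,B)$-algorithm finds $x\in\Delta(\mathcal K)$ with $\|Ax\|_2<\rho$ under the promise $\rho(A)\le-\rho$.*

By Proposition 1, each task can be solved deterministically with $O(T)$ single queries. The complexity on these cones is therefore $\Theta(1/\rho^2)$.

**Corollary 1.** *Let $0<\delta\le1$ and let $f\ge1$ be nondecreasing. Suppose a randomized algorithm solves normalized CDFP with margin at least $\rho$ in $f(n)\rho^{-2+\delta}$ queries, for every $\rho\in(0,1]$ and on all spectrahedral cones of order $n$. Then $f(n)\ge c\,n^{c\delta}$ for an absolute constant $c>0$. For polyhedral cones, $f(n)\ge c\exp(c\delta\sqrt{\log n})$.*

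## 6. Generalized Saddle Point Problems

### 6.1. Box-Constrained Classifiers

Lemma 1(a) bounds an $\ell_1$ norm, although Theorem 1 uses only the $\ell_2$ norm. The stronger bound lets us enlarge the domain of $y$ to a box. No nearly size-independent rate then survives, even at constant accuracy.

**Theorem 3.** *On either cone of Theorem 2, consider*

$$\mathrm{Opt}=\max_{y\in[-1,1]^m}\ \min_{x\in\Delta(\mathcal K)}\langle y,Ax\rangle,$$

*where $|\langle y,Ax\rangle|\le1$ on the domain. No $(T,B)$-algorithm distinguishes $\mathrm{Opt}\ge7/32$ from $\mathrm{Opt}\le1/32$.*

Taking $B=T$, constant accuracy on spectrahedra of order $n$ requires $n^{\Omega(1)}$ rounds, even with $n^{\Omega(1)}$ queries per round.

### 6.2. Least Squares

For normalized $A$, the quadratic $\|Ax\|_2^2$ takes values in $[0,1]$ on $\Delta(\mathcal K)$. Its value and gradient can be computed in two rounds, and its minimum is zero when $\rho(A)<0$.

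Apply Theorem 2(c) with $T=2R+1$. It shows that no randomized method with $R$ rounds of first-order queries guarantees error below $1/(1024(2R+1))$. The $O(1/R)$ rate of the conditional gradient method is thus optimal for least squares over spectrahedra of polynomial order, even when projections are free.

## 7. Conclusions

The accelerated rate for the orthant and the positive semidefinite cone does not extend to their slices. On explicit slices of polynomial order in the semidefinite case, and quasi-polynomial order in the linear case, the perceptron is optimal among randomized and parallel algorithms.

We have not optimized the exponent in the order of the spectrahedral cone, and it is large. The main open question is whether polynomially many facets suffice in the polyhedral case. Our bound leaves room for a rate of $n^{o(1)}/\rho$ there, which would separate linear from semidefinite feasibility.

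# Appendix

## 8. Proofs for the General Framework

**Proof of Proposition 1.** Start with $y_0=0$. At step $t$, query $A^*y_{t-1}$ and choose $x_t\in\Delta(\mathcal K)$ minimizing $\langle y_{t-1},Ax\rangle$. If the minimum is positive, return $y_{t-1}$. Otherwise query $Ax_t$ and put $y_t=y_{t-1}+Ax_t$.

In the second case $\|y_t\|_2^2\le\|y_{t-1}\|_2^2+1$. After $t$ such steps, the average $\bar x$ of $x_1,\dots,x_t$ satisfies $\|A\bar x\|_2\le1/\sqrt t$. If $\rho(A)>\epsilon$, no $\epsilon$-infeasibility certificate exists. □

**Proof of Lemma 1.** Put $\gamma_t=\langle u_t,\pi(\boldsymbol\xi)\rangle$. Then $\gamma_0=1$, and for $t\ge1$,

$$\gamma_t=\frac1J\sum_{j=1}^J\gamma_t(\theta^j,\xi^j)\in[0,1].$$

(a) For $S^-$ we have $c_t=\gamma_{t-1}-\gamma_t$. For $S^+$ the same holds with $\gamma_T$ replaced by $0$. In both cases $\sum_tc_t\le1$, and $c_t\ge-1/T$ by (F3). Hence

$$\sum_t|c_t|=\sum_tc_t+2\sum_t\max\{-c_t,0\}\le3.$$

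(b) For $S^+$ the coefficients sum to $1$. At $\boldsymbol\xi^*$, (F2) gives $\gamma_t=1$ for every $t$.

(c) Each $\pi(\boldsymbol\xi)$ lies in a scaled product of $JT|Z|$ simplices. This product has $|\Sigma|^{JT|Z|}=2^m$ vertices, each of norm $\sqrt T$. Except with probability $2^me^{-9m/2}\le1/20$, every vertex $x$ satisfies $\|Gx\|_2\le4\sqrt{Tm}$. The claim follows from convexity and (6). □

To prove Lemma 2, we first replace the fixed Gaussian matrix by fresh noise. The *noisy oracle* for $S$ accepts $(x,y)$ with $\|x\|_2,\|y\|_2\le1$. It returns

$$(Sx+\nu g',\ S^Ty+\nu g),$$

where $g,g'$ are fresh independent standard Gaussian vectors.

**Lemma 6.** *Every $(T,B)$-algorithm querying $S+\nu G$ can be simulated, for all $S$ at once, by a $(T,B)$-algorithm using the noisy oracle for $S$.*

*Proof.* Write $X=S+\nu G$. Order the products within each round, and apply Gram–Schmidt separately to all right query vectors and to all left query vectors. Replace dependent vectors by zero. The original answers can be recovered from the new ones, and the new queries in a round still depend only on earlier rounds.

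Process the products one at a time. Let $\Pi_R$ and $\Pi_L$ project onto the spans of the right and left vectors processed so far. The answers so far determine $X\Pi_R$ and $\Pi_LX$. We claim that, conditionally on these answers, $(I-\Pi_L)G(I-\Pi_R)$ is a standard Gaussian matrix between the two complementary subspaces. This is true initially.

For the next right vector $x$, which is a unit vector with $\Pi_Rx=0$,

$$Xx=\Pi_LXx+(I-\Pi_L)(Sx+\nu Gx).$$

The first term is known. The second has the conditional law of $(I-\Pi_L)(Sx+\nu g')$, so it can be produced from the noisy answer.

The newly revealed vector $(I-\Pi_L)Gx$ is conditionally independent of $(I-\Pi_L)G(I-\Pi_R-xx^T)$. This preserves the claim. Left products are treated symmetrically. □

The next lemma says that a random rank-one term stays hidden unless the left queries correlate with its left factor.

**Lemma 7.** *Fix a matrix $S$ and a vector $c$ with $\|c\|_2^2\le2$. Let $u$ be a random unit vector with nonnegative entries, let $u'$ be an independent copy, and put*

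$$\chi=\mathbb E\,e^{J\langle u,u'\rangle}-1,\qquad\eta=\frac{\sqrt\chi}2+\Big(\frac{Q\sqrt{2\chi}}{2\nu^2}\Big)^{1/2}.$$

*Consider a deterministic algorithm making at most $Q$ noisy queries $(x_i,y_i)$. Let $\mathsf L_0$ be the law of its answers on $S$. Let $\mathsf L_2$ be the law on $S+cu^T$, averaged over $u$. Then*

$$\mathrm{TV}(\mathsf L_0,\mathsf L_2)\le\mathsf L_0\Big(\sum_i\langle c,y_i\rangle^2>J\nu^2\Big)+\eta.$$

*Proof.* Put $b_i=\langle c,y_i\rangle/\nu$. Assume first that $\sum_ib_i^2\le J$ on every transcript.

For fixed $u$, let $\mathsf L_2^u$ be the law on $S+cu^T$. Let $\mathsf L_1^u$ be the law when the vectors $y_i$ are answered using $S+cu^T$, but the vectors $x_i$ are answered using $S$. Put $\mathsf L_1=\mathbb E_u\mathsf L_1^u$.

*Comparing $\mathsf L_0$ and $\mathsf L_1$.* Write the answer to $y_i$ as $S^Ty_i+\nu g_i$. For a vector $e$, define

$$R_e=\exp\Big(\sum_ib_i\langle e,g_i\rangle-\tfrac12\|e\|_2^2\sum_ib_i^2\Big).$$

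Each $b_i$ is determined before $g_i$ is drawn, so $\mathbb E_{\mathsf L_0}R_e=1$ for every fixed $e$. Moreover, $R_u$ is the density of $\mathsf L_1^u$ with respect to $\mathsf L_0$. We have

$$R_uR_{u'}=R_{u+u'}\exp\Big(\langle u,u'\rangle\sum_ib_i^2\Big).$$

Since $\langle u,u'\rangle\ge0$, it follows that

$$\mathbb E_{\mathsf L_0}[R_uR_{u'}]\le e^{J\langle u,u'\rangle}.\tag{12}$$

Thus $\mathbb E_{\mathsf L_0}(\mathbb E_uR_u-1)^2\le\chi$. By Cauchy–Schwarz, $\mathrm{TV}(\mathsf L_0,\mathsf L_1)\le\sqrt\chi/2$.

*Comparing $\mathsf L_1$ and $\mathsf L_2$.* The query $x_i$ is a function of the transcript and has norm at most one. Using (12),

$$
\begin{aligned}
\mathbb E_u\mathbb E_{\mathsf L_1^u}\langle u,x_i\rangle^2
&=\mathbb E_{\mathsf L_0}\big\langle x_ix_i^T,\ \mathbb E_u[R_uuu^T]\big\rangle\\
&\le\Big(\mathbb E_{\mathsf L_0}\big\|\mathbb E_u[R_uuu^T]\big\|_F^2\Big)^{1/2}\\
&\le\Big(\mathbb E\big[\langle u,u'\rangle^2e^{J\langle u,u'\rangle}\big]\Big)^{1/2}\le\sqrt{2\chi}.
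\end{aligned}
$$

The last step uses $\lambda^2\le2(1-e^{-J\lambda})$ for $\lambda\in[0,1]$ and $J\ge1$.

By the chain rule for relative entropy,

$$\mathbb E_u\,\mathrm{KL}(\mathsf L_1^u\,\|\,\mathsf L_2^u)=\frac{\|c\|_2^2}{2\nu^2}\sum_i\mathbb E_u\mathbb E_{\mathsf L_1^u}\langle u,x_i\rangle^2\le\frac{Q\sqrt{2\chi}}{\nu^2}.$$

Pinsker's and Jensen's inequalities bound $\mathrm{TV}(\mathsf L_1,\mathsf L_2)$ by the second term of $\eta$.

*Removing the assumption.* Let $\mathcal E$ be the set of transcripts on which $\sum_ib_i^2>J$. Modify the algorithm so that it uses $y_i=0$ from the first query at which the sum would exceed $J$. The case already proved applies to the modified algorithm.

Under either matrix, the original and modified laws coincide outside $\mathcal E$. Hence every event $\mathcal D$ satisfies

$$\mathsf L_0(\mathcal D)-\mathsf L_2(\mathcal D)\le\mathsf L_0(\mathcal E)+\mathsf L_0(\mathcal D\setminus\mathcal E)-\mathsf L_2(\mathcal D\setminus\mathcal E)\le\mathsf L_0(\mathcal E)+\eta.\qquad□$$

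**Proof of Lemma 2.** By Lemma 6, and after fixing the coins, it suffices to treat a deterministic algorithm using the noisy oracle. Put $v_{T+1}=0$ and $S_{-1}=0$, and define

$$S_t=v_1u_0^T+\sum_{i=1}^t(v_{i+1}-v_i)u_i^T\qquad(0\le t\le T).$$

Then $S_{T-1}=S^+$ and $S_T=S^-$. The matrix $S_t$ depends only on $v_1,\dots,v_{t+1}$ and the first $t$ symbols of the messages.

Consider the joint law of $(v_1,\dots,v_T)$ and the answers in the first $t$ rounds. Let $D_t$ be the total variation distance between this law under $S_t$ and under $S_{t-1}$. Then $D_0=0$, and we must bound $D_T$.

*Applying Lemma 7.* Fix $1\le t\le T$. Condition on all the left vectors and on the first $t-1$ symbols of each message. By (F1), two conditionally independent copies of $u_t$ satisfy

$$J\langle u_t,u_t'\rangle\sim\mathrm{Binomial}(J,2^{-L}).$$

By (7),

$$\chi=\big(1+(e-1)2^{-L}\big)^J-1\le4J2^{-L}\le2^{-40}T^{-8}Q^{-2}m^{-2}.$$

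It follows that

$$\eta\le2\chi^{1/4}\sqrt Q/\nu\le\frac1{16T}.$$

Apply Lemma 7 to the first $t$ rounds, with $S=S_{t-1}$ and $c=v_{t+1}-v_t$, and average over the conditioning. For a vector $v$, let $\mathcal E(v)$ be the event that $\sum_i\langle v,y_i\rangle^2>J\nu^2/4$, where the sum runs over these rounds. If the event in Lemma 7 occurs, then so does $\mathcal E(v_{t+1})$ or $\mathcal E(v_t)$. Therefore

$$D_t\le\Pr\nolimits_{S_{t-1}}\big(\mathcal E(v_{t+1})\big)+\Pr\nolimits_{S_{t-1}}\big(\mathcal E(v_t)\big)+\frac1{16T}.\tag{13}$$

*Bounding the two probabilities.* If $v_j$ is independent of the queries, then $\mathbb E\langle v_j,y_i\rangle^2\le T/m$. Markov's inequality and (6) then give

$$\Pr(\mathcal E(v_j))\le\frac{4QT}{mJ\nu^2}=\frac1{128T}.$$

This applies to $v_{t+1}$ under $S_{t-1}$, and to $v_t$ under $S_{t-2}$.

The event $\mathcal E(v_t)$ is determined by $v_t$ and the answers in the first $t-1$ rounds. Its probability therefore changes by at most $D_{t-1}$ when $S_{t-2}$ is replaced by $S_{t-1}$. So (13) gives

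$$D_t\le D_{t-1}+\frac1{64T}+\frac1{16T}.$$

Hence $D_T\le5/64<1/10$. □

**Proof of Theorem 1.** Identify $\Delta(\mathcal K)$ with the pairs $(\boldsymbol\xi,\zeta)\in\mathcal P^J\times[-1,1]^{m'}$. Define

$$A^\pm(\boldsymbol\xi,\zeta)=\frac14\Big((S^\pm+\nu G)\pi(\boldsymbol\xi)+\frac{H\zeta}{2\sqrt T}\Big).$$

An affine map on a base extends uniquely to a linear map on the span of the cone. The extensions of $\pi$ and $\zeta$, and the matrix $H$, are fixed in advance. So one query to $S^\pm+\nu G$ simulates one query to $A^\pm$.

Assume the event in Lemma 1(c). By (5), $\|H\zeta\|_2\le1$. Lemma 1(a) bounds the norm of $A^\pm$ on the base by $\frac14(3+\frac18+\frac12)\le1$, so both maps are normalized.

For $A^+$, take the unit vector $y=T^{-1/2}\sum_tv_t$. Lemma 1(b) gives

$$\rho(A^+)\ge\frac{1-\frac18-\frac12}{4\sqrt T}\ge\frac1{32\sqrt T}.$$

For $A^-$, let $y$ be any unit vector. Choose $\boldsymbol\xi=\boldsymbol\xi^*$ and $\zeta=-\mathrm{sign}(H^Ty)$. By Lemma 1(b) and (5),

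$$\langle y,A^-(\boldsymbol\xi^*,\zeta)\rangle\le\frac{\frac18-\frac14}{4\sqrt T}=-\frac1{32\sqrt T}.$$

Hence $\rho(A^-)\le-1/(32\sqrt T)$.

A successful algorithm would therefore answer correctly with probability at least $\frac{19}{20}\cdot\frac23>0.6$ under each distribution. Its acceptance probabilities would differ by more than $0.2$, which contradicts Lemma 2. □

## 9. Proofs for the Linear and Semidefinite Cones

**Proof of Lemma 3.** There are at most $T(N+1)|Z|+Tkq^{k-1}$ views. A view of the first kind takes at most $2^{L+s\ell}$ values, and a view of the second kind at most $q^r$. Let $M$ be the largest of the number of views, $|Z|$, $2^{s\ell}$ and $q^r$. Note that $|Z|=q^{k+1}2^{O(\ell)}$.

In the spectrahedral case, $k\le r^2+1$, so $\log q=O(\log r)$. Thus $k\log q$, $r\log q$ and $s\ell$ are all $O(\log N)$, and $M=N^{O(1)}$. In the polyhedral case, $\ell=1$ and each of $k$, $r$, $s$ and $\log q$ is $O(\log N)$, so $M=N^{O(\log N)}$.

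In both cases there are at most $M^3$ triples of views, and each triple takes at most $(2^LM)^3$ joint values.

*Spectrahedral case.* Let $\Lambda$ be the set of $\pm1$-valued characters of $\mathcal M$ that factor through some triple of views. Since the views are linear, $\Lambda$ is a basis of $V_3$, and $|\Lambda|\le(2^LM^2)^3$.

Represent a functional $\xi$ by the matrix $Y=(\xi[\kappa\kappa'])_{\kappa,\kappa'\in\Lambda}$. Distinct characters are linearly independent. So the matrices that arise are exactly those whose $(\kappa,\kappa')$ entry depends only on the product $\kappa\kappa'$. Every diagonal entry equals $\xi[1]$, and (11) says that $Y\succeq0$.

Let $E$ consist of the block diagonal matrices

$$\mathrm{Diag}\big(Y^1,\dots,Y^J,\ \tau+\zeta_1,\ \tau-\zeta_1,\ \dots,\ \tau+\zeta_{m'},\ \tau-\zeta_{m'}\big),$$

in which each $Y^j$ has the above form and has diagonal entries $\tau$. This subspace contains the identity. Its matrices have order $n=J|\Lambda|+2m'$ and trace $n\tau$. Scaling by $n$ identifies the base of $\mathbb S^n_+\cap E$ with $\mathcal P^J\times[-1,1]^{m'}$.

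*Polyhedral case.* For each triple of views and each joint value that it attains, take the indicator of that value. These indicators span $V_3$. Represent $\xi$ by its values on them. Then (10) says that this vector is nonnegative, and its entries sum to a fixed positive multiple of $\xi[1]$.

Let $E$ consist of the concatenations of $J$ such vectors, all with $\xi^j[1]=\tau$, followed by the numbers $\tau\pm\zeta_i$. Uniform averaging over $\mathcal M$, with $\zeta=0$, gives a strictly positive point of $E$. The sum of all coordinates is a fixed positive multiple of $\tau$, so the base is as claimed. □

**Proof of Lemma 4.** Fix $\xi$, $t$ and $i$, and write $w=w_i$ and $\Phi=\Phi_{a^{[tL]}}$. Define the functions

$$\varphi_\omega(a)=\mathbf 1\{g_\omega(a^{[tL]})=0\},\qquad\bar\varphi=\mathbb E_\omega\varphi_\omega,$$

and put $\mu=2^{1-s}$. Each $\varphi_\omega$ is a function of one view.

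*Step 1: a certificate for one test.* Let $\iota\in U^k$ be the point assigned to bit $i$. For $0\le j\le k$, let

$$\psi_j(a)=\Pr_{\omega_1,\dots,\omega_j}\big(\Phi(\omega_1,\dots,\omega_j,\iota_{j+1},\dots,\iota_k)=0\big).$$

Since $i\le tL$, we have $\psi_0=1-w$.

Fix $j\ge1$ and $\omega_1,\dots,\omega_{j-1}$, and consider the polynomial $\Phi(\omega_1,\dots,\omega_{j-1},\cdot,\iota_{j+1},\dots,\iota_k)$. It is a view. Either it vanishes identically, and hence at $\iota_j$, or it has fewer than $r$ roots. So its fraction of roots in $\mathbb F_q$ is at most $r/q$ plus the indicator that it vanishes at $\iota_j$. Averaging shows that $\psi_{j-1}+r/q-\psi_j$ is a sum of nonnegative functions of single views.

A nonzero field element times a uniform $\omega_0$ is uniform. Hence $\bar\varphi=\psi_k+2^{-s}(1-\psi_k)$, and

$$1-w+\mu-\bar\varphi=\sum_{j=1}^k\Big(\psi_{j-1}+\frac rq-\psi_j\Big)+2^{-s}\psi_k+\Big(2^{-s}-\frac{kr}q\Big).$$

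Because $q\ge2^skr$, the right side is a finite sum $\sum_bR_b$ in which each $R_b$ is a nonnegative function of one view. Multiplying by $w$ and using $w^2=w$ gives

$$w(\mu-\bar\varphi)=\sum_bwR_b.\tag{14}$$

*Step 2: the polyhedral case.* Here $\ell=1$, so $C_t=\bar\varphi$. By (10) and (14),

$$\xi[wC_t]\le\mu\,\xi[w]\le\mu\le\frac1{TN}.$$

*Step 3: the spectrahedral case.* Here $\mu=1/16$. For $f\in V_1$, multiplying (14) by $f^2$ gives

$$wf^2(\mu-\bar\varphi)=\sum_b\big(w\sqrt{R_b}\,f\big)^2.$$

Each function being squared lies in $V_3$. By (11),

$$\xi[w\bar\varphi f^2]\le\tfrac1{16}\,\xi[wf^2]\qquad(f\in V_1).\tag{15}$$

For families $\alpha=(\alpha_\omega)_{\omega\in W}$ and $\beta=(\beta_\omega)_{\omega\in W}$ with entries in $V_2$, define

$$(\alpha,\beta)=\mathbb E_\omega\,\xi[w\alpha_\omega\beta_\omega].$$

This form is positive semidefinite, because $w\alpha_\omega^2=(w\alpha_\omega)^2$ and $w\alpha_\omega\in V_3$. Let $\|\cdot\|$ be its seminorm. The Cauchy–Schwarz and triangle inequalities hold for it.

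Let $\Gamma$ be the transition matrix of the expander, and let $\Gamma_0$ be the matrix that averages over $W$. The matrix $\frac1{16}I-(\Gamma-\Gamma_0)^2$ is positive semidefinite, and so is $(\xi[w\beta_\omega\beta_{\omega'}])_{\omega,\omega'}$. Taking their inner product gives

$$\|(\Gamma-\Gamma_0)\beta\|\le\tfrac14\|\beta\|.\tag{16}$$

Set $\alpha^0_\omega=1$. For $0\le j<\ell$, set

$$\beta^j_\omega=\varphi_\omega\alpha^j_\omega,\qquad\alpha^{j+1}=\Gamma\beta^j.$$

Every entry of these families is an average of products of the functions $\varphi_\omega$ along walks with at most $\ell$ vertices. Such a product is a function of the view $F_{t+1,z}$, for any $z\in Z$ that extends the walk. So all the entries lie in $V_1$. Since the uniform distribution is stationary, $\mathbb E_\omega\alpha^\ell_\omega=C_t$.

Fix $j<\ell$. Since $\varphi_\omega(1-\varphi_\omega)=0$, the families $\beta^j$ and $\alpha^j-\beta^j$ are orthogonal. Hence $\|\beta^j\|\le\|\alpha^j\|$.

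Let $f=\mathbb E_\omega\beta^j_\omega\in V_1$, so that every entry of $\Gamma_0\beta^j$ equals $f$. By Cauchy–Schwarz and (15),

$$\|\Gamma_0\beta^j\|^2=\xi[wf^2]=\big((\varphi_\omega f)_\omega,\ \alpha^j\big)\le\xi[w\bar\varphi f^2]^{1/2}\,\|\alpha^j\|\le\tfrac14\|\Gamma_0\beta^j\|\,\|\alpha^j\|.$$

Thus $\|\Gamma_0\beta^j\|\le\frac14\|\alpha^j\|$. Together with (16), this gives $\|\alpha^{j+1}\|\le\frac12\|\alpha^j\|$. Finally,

$$\xi[wC_t]=(\alpha^0,\alpha^\ell)\le2^{-\ell}\|\alpha^0\|^2=2^{-\ell}\xi[w]\le\frac1{TN}.\qquad□$$

**Proof of Lemma 5.** The views are linear. So translating the argument by $\theta$ maps functions of given views to functions of the same views, and $f\mapsto\xi[f(\cdot+\theta)]$ again belongs to $\mathcal P$. It therefore suffices to prove (F3) for $\theta=0$.

Fix $t<T$ and $z,z'\in Z$, and put

$$I=\mathbf 1\{h_{z'}(a^{[tL]})=0\},\qquad n_i=\mathbf 1\{F_{t,z}(a^{[i]})\ne0\}.$$

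Then $n_0=0$ and $n_{tL}=\mathbf 1\{F_{t,z}(a)\ne0\}$. The following inequalities hold at every message:

$$\mathbf 1\{F_{t+1,z'}=0\}\le\mathbf 1\{F_{t,z}=0\}+I\,n_{tL},$$

$$I\,n_i\le I\,n_{i-1}+I\,w_i\qquad(1\le i\le tL).$$

The first holds because $F_{t+1,z'}=0$ implies $I=1$. The second holds because $a^{[i]}=a^{[i-1]}$ when $w_i=0$.

Each inequality involves at most three views. Indeed, $I$ is a function of $F_{t+1,z'}$, and $n_i$ is determined by $F_{t,z}(a^{[i-1]})$ and $w_i$. By (10), the inequalities are preserved by $\xi$. Summing them, averaging over $z$ and $z'$, and applying Lemma 4 gives

$$\gamma_{t+1}(0,\xi)\le\gamma_t(0,\xi)+\sum_{i=1}^{tL}\xi[w_iC_t]\le\gamma_t(0,\xi)+\frac1T.\qquad□$$

**Proof of Theorem 2.** By Section 5 and Lemma 5, both constructions are monotone fingerprint systems. It remains to choose $L$ so that (7) holds.

We have $m=JT|Z|(L+s\ell)$. By (6) and Lemma 3, the logarithm of the right side of (7) is

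$$O\big(\log(2TB)+\log L+\log M\big).$$

In the spectrahedral case, $\log M=O(\log(TL))$. So (7) holds for $L=\lceil C\log(2TB)\rceil$, with $C$ a sufficiently large absolute constant. In the polyhedral case, $\log M=O(\log^2(TL))$, and $L=\lceil C\log^2(2TB)\rceil$ works.

In both cases, Lemma 3 gives a cone of order $2^{O(L)}$. Its order is at least $2m'\ge m$. Theorem 1 now gives (a).

For (b), run the proposed algorithm and use one more round to compute $A^*y$ for its output $y$. Answer "positive" exactly when $y$ satisfies (1). This is always correct when $\rho(A)\le-\rho$, and is correct with probability at least $2/3$ when $\rho(A)\ge\rho$. That contradicts (a).

For (c), use one more round to compute $Ax$. Answer "negative" exactly when $x\in\Delta(\mathcal K)$ and $\|Ax\|_2<\rho$. No such point exists when $\rho(A)\ge\rho$, so this also contradicts (a). □

**Proof of Corollary 1.** Take $B=1$. For large $n$, Theorem 2 provides a cone of order at most $n$ with $T=n^{\Omega(1)}$ in the spectrahedral case, and $T=\exp(\Omega(\sqrt{\log n}))$ in the polyhedral case. Part (b) forces

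$$f(n)\,(1024T)^{1-\delta/2}\ge T,$$

so $f(n)\ge T^{\delta/2}/1024$. Small $n$ are covered by decreasing $c$. □

**Proof of Theorem 3.** Use the maps

$$A^\pm(\boldsymbol\xi,\zeta)=\tfrac14\sqrt{T/m}\,(S^\pm+\nu G)\pi(\boldsymbol\xi).$$

For $y\in[-1,1]^m$, the vector $\tilde y=\sqrt{T/m}\,y$ satisfies $|\langle\tilde y,v_t\rangle|\le1$ and $\|\tilde y\|_2\le\sqrt T$. On the event of Lemma 1(c), the noise therefore contributes at most $1/32$ to any payoff. By Lemma 1(a), all payoffs are at most $3/4+1/32\le1$ in absolute value.

For $A^+$, choose $y=\sqrt{m/T}\sum_tv_t\in\{\pm1\}^m$. Lemma 1(b) gives $\mathrm{Opt}\ge1/4-1/32=7/32$. For $A^-$, choosing $\boldsymbol\xi=\boldsymbol\xi^*$ gives $\mathrm{Opt}\le1/32$.

As in the proof of Theorem 1, a successful algorithm would contradict Lemma 2. □
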